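\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\tr}{^{\top}}

\title{Simulation cost of Monte Carlo likelihoods\\ in exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many simulations are needed to approximate a whole log-likelihood surface with an intractable norming constant. The model is an arbitrary exponential family with a sufficient statistic in $[-n,n]^d$, where $d\ge2$ is fixed, and it is accessed only through draws of this statistic at chosen parameter values. In the worst case over such families, uniform accuracy $\eps$ on $[-1,1]^d$ takes of the order of $n(\log n)^2/\eps^2$ draws if $d=2$ and $n^{d/2}(\log n)/\eps^2$ draws if $d\ge3$. Up to logarithmic factors, a design fixed in advance costs $n^d/\eps^2$, while one pilot run restores the optimal cost. We also find the exact order of the worst-case cost of $N$ norming constants when covariates act through the natural parameter.
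\end{abstract}

\section{Introduction}

The likelihood of a Markov random field, such as the autologistic model \cite{Besag}, contains a norming constant which usually cannot be computed. Monte Carlo maximum likelihood (MCML) \cite{GT} replaces this constant, as a function of the parameter, by an estimate based on simulation. Miasojedow, Niemiro, Palczewski and Rejchel \cite{MNPR} analyse MCML with covariates, where one Monte Carlo sample has to serve many norming constants at once. They assume that the approximation converges uniformly over covariates and parameters, and they obtain the asymptotic distribution of the estimator. They also raise two practical questions: which instrumental distribution to use, and whether different covariates should share their simulations. In their theory the model is fixed while the Monte Carlo sample grows. It does not say how large this sample must be when the field itself is large.

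Importance sampling from a single distribution typically needs a sample which is exponential in the size of the data \cite{CDMR,CD}; see \cite{BS} for general bounds. In practice one therefore simulates at many parameter values and combines the results by path sampling \cite{GM} or by reweighting \cite{Geyer}. Such approximations of a whole family of norming constants are studied in \cite{BD,BFM,PSW}, mainly through limit theorems and asymptotic variances for a given model. For one parameter there is also a well-developed finite-sample theory \cite{SVV,Huber,Kol,HK,GLYYZ}. In the notation below, one ratio of norming constants costs $n/\eps^2$ draws up to logarithmic factors, and Harris and Kolmogorov \cite{HK} obtain the whole curve at essentially the same price. Repeating this along parallel lines at distance $1/n$ gives about $n^d/\eps^2$ for $d$ parameters. To our knowledge the true cost for $d\ge2$ was not known. We determine it up to a constant factor.

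Consider the exponential family
\begin{equation}\label{model}
p(y|\theta)=\frac{f_0(y)\exp(\theta\tr T(y))}{C(\theta)},\qquad \theta\in\R^d,\qquad T(y)\in[-n,n]^d .
\end{equation}
The integer $n$ measures the size of the field. We assume nothing about $f_0\ge0$ except that $0<C(0)<\infty$. In particular, phase transitions are allowed. Approximating the log-likelihood on $\Theta=[-1,1]^d$ amounts to approximating
\[
\La(\theta)=\log C(\theta)-\log C(0).
\]
Other bounded rectangles reduce to $\Theta$ by changing $f_0$ and rescaling $T$.

A \emph{draw at} $\psi\in\R^d$ is the value $T(Y)$ for a fresh $Y\sim p(\cdot|\psi)$. This is all that MCML uses when the instrumental distributions belong to the family, because $f_0$ cancels from the weights. It is also the setting of \cite{Kol,HK}. A \emph{procedure} knows $n$, $d$ and $\eps$, may randomize, and learns about the model only through draws. It may choose each $\psi$ after seeing the earlier draws. A \emph{stage} is a group of draws whose parameters are all chosen before any of them is observed. A procedure is \emph{$\eps$-accurate} if its output $\hat\La$ satisfies
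\[
\PP\Big(\sup_{\theta\in\Theta}|\hat\La(\theta)-\La(\theta)|\le\eps\Big)\ge\frac34
\]
in every model of the form \eqref{model}.

Throughout, $d\ge2$ is fixed, $n$ is larger than a constant depending on $d$, and $0<\eps\le1/20$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $d$. We put
\[
\kappa=2\ \text{ if } d=2,\qquad \kappa=1\ \text{ if } d\ge3 .
\]
In Theorem \ref{main} we prove that the least number of draws of an $\eps$-accurate procedure is
\begin{equation}\label{rate}
m\asymp \frac{n^{d/2}(\log n)^\kappa}{\eps^2}.
\end{equation}
Thus, with two parameters, the whole surface costs only logarithmically more than a single ratio. Theorem \ref{pilot} describes how much adaptation is needed. If a pilot of $m_1$ draws, $1\le m_1\le n^{d/2}$, is followed by one stage of $m_2$ draws, then up to logarithmic factors it is necessary and sufficient that
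\[
m_1m_2\ \ge\ n^d/\eps^2 .
\]
So one stage costs about $n^d/\eps^2$, and two stages nearly attain \eqref{rate}. The following toy example shows where this gap comes from.

\begin{exam}
Let $T$ take the $2^d$ values $(\pm n,\dots,\pm n)$ and the value $0$, with weights such that
\[
C(\theta)=w+\prod_{i=1}^d\cosh\big(n(\theta_i-\xi_i)\big).
\]
Here $w\in\{1,2\}$ and $\xi\in[1/2,1]^d$ are unknown. At $\theta=\xi$ all phases coexist, and $w$ changes $\La(\xi)$ by about $\log(3/2)$. A draw at $\psi$ equals $0$ with probability at most $2/\prod_i\cosh(n(\psi_i-\xi_i))$, and the integral of this bound over $\xi$ is at most $2(\pi/n)^d$. Given that the draw is not $0$, its law does not depend on $w$. Hence a fixed design needs of the order of $n^d$ draws to learn $w$ for a typical $\xi$. On the other hand, the signs of a draw indicate on which side of $\xi$ it was made. A pilot on a regular grid of $m_1$ points confines $\xi$ to a box of volume about $1/m_1$, and this box can be searched at resolution $1/n$ with about $n^d/m_1$ draws.
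\end{exam}

In a general model the phase boundaries may be numerous and curved. Our main device is Lemma \ref{geom}. It multiplies a rough approximation of the likelihood by Gaussian priors centred on a regular grid, and uses the resulting posterior means as instrumental parameters. The posterior covariances describe regions in which $\La$ is nearly affine. These regions cover $\Theta$ and are linked like a cubic lattice, whatever the model. The local estimates can then be joined with a variance governed by the electrical resistance of that lattice. This is the source of the extra logarithm for $d=2$.

Several ingredients are borrowed. The exponent $d/2$ is the one known from approximation of convex bodies by polytopes \cite{Dudley}. Ellipsoids defined by tilted log-concave measures appear in the entropic barrier \cite{BE}, and the covering argument of Lemma \ref{cover} follows the method of Macbeath regions \cite{BL,AFM}. The link between variance and resistance is described in \cite{BH}, and we bound resistance by random paths \cite{LP}. The factor $\log n$ in the lower bound has the same origin as in the recovery of many noisy bits \cite{FRPU}.

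We count draws, and not the time needed to produce or process them. The lower bounds concern the worst case over \eqref{model}, so a procedure which exploits known structure of a particular model may do better. Section 2 treats the model without covariates. In Section 3 we add covariates and find how much is saved by sharing simulations between them.

\section{Model without covariates}

We begin with the two main results for the model \eqref{model}.

\begin{thm}\label{main}
The least $m$ for which there is an $\eps$-accurate procedure with at most $m$ draws satisfies
\[
m\asymp n^{d/2}(\log n)^\kappa\,\eps^{-2}.
\]
The upper bound is attained by a procedure which draws only at points of $[-2,2]^d$ and succeeds with probability at least $1-1/n$.
\end{thm}

\begin{thm}\label{pilot}
Let $m_1$ be an integer with $0\le m_1\le n^{d/2}$.
\begin{enumerate}
\item If an $\eps$-accurate procedure makes at most $m_1$ draws, in any number of stages, and then one final stage of at most $m_2$ draws, then
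\[
m_2\gtrsim \frac{n^d}{(m_1+1)\eps^2}.
\]
\item There is an $\eps$-accurate procedure whose first stage consists of $m_1$ draws at independent uniform points of $[-2,2]^d$, and whose second and last stage has
\[
m_2\lesssim \frac{n^d(\log n)^{d+3}}{(m_1+1)\eps^2}
\]
draws, all at points of $[-2,2]^d$.
\end{enumerate}
\end{thm}

Neither theorem assumes a bound on the Fisher information or on moments of importance weights. The lower bounds allow draws anywhere in $\R^d$. Exact simulation is not essential for the upper bounds: if each of $m$ draws has total variation error at most $1/(mn)$, the success probability changes by at most $1/n$.

We need some notation. The function $\La$ is smooth and convex on $\R^d$, with $\nabla\La(\theta)=\Ex_\theta T\in[-n,n]^d$ and $\nabla^2\La(\theta)=\Var_\theta T$. Put
\[
J(\psi,\psi')=(\psi'-\psi)\tr\big(\nabla\La(\psi')-\nabla\La(\psi)\big).
\]
A \emph{cell} is a parallelepiped $K=\psi+B[-1,1]^d$ with $B$ invertible, and $aK$ is its dilation by the factor $a$ about the centre $\psi$. The cell has \emph{height at most $h$} if $|\La-A|\le h$ on $3K$ for some affine function $A$. In this case $g(u)=(\La-A)(\psi+Bu)$ is convex and $|g|\le h$ on $[-3,3]^d$. Comparing derivatives with unit difference quotients gives
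\begin{equation}\label{lip}
|\partial_ig|\le 2h\ \text{ on }[-2,2]^d,\qquad\text{and hence}\qquad J(\theta,\theta')\le 8dh\ \text{ for }\theta,\theta'\in K .
\end{equation}

We repeatedly use medians. Suppose an estimate of a number, or of a function in the supremum norm, has error at most $a$ with probability at least $3/4$. Then the pointwise median of $r$ independent copies has error at most $a$ with probability at least $1-e^{-r/8}$. All copies can be drawn in one stage. \emph{With high probability} will mean that the failure probability can be made smaller than any prescribed power of $1/n$ by adjusting constants. The number of such events that we intersect is always polynomial in $n$ and does not depend on $\eps$.

The first lemma is a variance bound for stratified path sampling.

\begin{lem}\label{path}
Let $v=\psi'-\psi$. Independently for $j=1,\dots,k$, let $U_j$ be uniform on $[(j-1)/k,j/k]$ and let $T_j$ be a draw at $\psi+U_jv$. Then $S_i=k^{-1}\sum_{j\le i}v\tr T_j$ is unbiased for $\La(\psi+iv/k)-\La(\psi)$. If $k\ge J(\psi,\psi')/\min(\delta,\delta^2)$, then $\Var S_i\le2\delta^2$ for all $i\le k$.
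\end{lem}

\begin{proof}
Let $g(u)=\La(\psi+uv)$. Given $U_j$, the variable $v\tr T_j$ has mean $g'(U_j)$ and variance $g''(U_j)$. This gives the expectation. Let $J_j\ge0$ be the increment of $g'$ over the $j$th interval, so that $\sum_jJ_j=J=J(\psi,\psi')$. We have $\Ex g''(U_j)=kJ_j$ and $\Var g'(U_j)\le J_j^2/4$. Therefore $\Var S_i\le J/k+J^2/(4k^2)\le2\delta^2$.
\end{proof}

Next we estimate $\La$ on one cell, without knowing the affine function $A$.

\begin{lem}\label{cell}
Let $K$ be a cell with centre $\psi$ and height at most $h$, where $h$ is known and $1\le h\lesssim n$. Let $0<a\le h$. One stage of draws at points of $K$ gives, with high probability, an estimate of $\La-\La(\psi)$ with error at most $a$ throughout $K$. The number of draws is $O((h/a)^d\log n)$ if $a\ge1$ and $O(h^da^{-2}\log n)$ if $a<1$.
\end{lem}

\begin{proof}
We use the coordinates $u$ and the function $g$ from \eqref{lip}. Let $L=\lceil 8dh/\max(a,1)\rceil$ and consider the grid $L^{-1}\mathbb Z^d\cap[-1,1]^d$. Each grid point is reached from $0$ by changing the coordinates $1,\dots,d$ in turn. All these routes consist of initial pieces of $O(L^{d-1})$ segments of unit length. On each segment apply Lemma \ref{path} with $\delta=a/(8d)$ and with $k$ a multiple of $L$. By \eqref{lip} we may take $k\lesssim L/\min(a,1)^2$. The sum along a route is unbiased and has standard deviation at most $a/4$. By Chebyshev's inequality and a median of $O(\log n)$ copies, we get all grid values with error at most $a/2$, with high probability.

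If $a\ge1$, we interpolate multilinearly. This reproduces affine functions, so by \eqref{lip} it adds an error of at most $2dh/L\le a/4$.

Let $a<1$. At each grid point $u$, corresponding to $\psi_u=\psi+Bu$, we make $k$ further draws $T_j$ and form the usual MCML approximation
\begin{equation}\label{GT}
\log\Big(\frac1k\sum_{j=1}^k\exp\big((\theta-\psi_u)\tr T_j\big)\Big)
\end{equation}
of $\La(\theta)-\La(\psi_u)$. We use it for $\theta=\psi_u+Bw/L$ with $|w|_\infty\le1$. Put $W=B\tr(T-\nabla A)/L$, where $T$ is a draw at $\psi_u$. Let $H(w)=\Ex e^{w\tr W}$ and let $\hat H$ be its empirical version. The error of \eqref{GT} is $\log\hat H(w)-\log H(w)$.

Since $\log H(w)=g(u+w/L)-g(u)$, the bound \eqref{lip} gives $|\log H(w)|\le1$ for $|w|_\infty\le4$. In particular $\Ex e^{4|W|_1}\le2^de$. For every multi-index $\alpha$ we have $|W^\alpha|/\alpha!\le2^{-|\alpha|}e^{2|W|_1}$. Expanding the exponential in a power series yields
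\[
\Ex\sup_{|w|_\infty\le1}|\hat H(w)-H(w)|\le k^{-1/2}\sum_\alpha\frac{(\Ex W^{2\alpha})^{1/2}}{\alpha!}\le k^{-1/2}\,2^d(2^de)^{1/2}.
\]
As $H\ge1/e$, some $k\lesssim a^{-2}$ makes the uniform error of \eqref{GT} at most $a/2$ with probability $3/4$. We take a median of $O(\log n)$ copies and add the estimated grid value.
\end{proof}

The third lemma joins local estimates.

\begin{lem}\label{glue}
Let numbers $\phi(z)$ be attached to the vertices of the lattice box $\{0,\dots,L\}^d$, $L\ge2$. Suppose that the increments of $\phi$ along the edges have independent unbiased estimates with variances at most $\delta^2$. Then every difference $\phi(z)-\phi(z')$ has an unbiased estimate with variance $O((\log L)^{\kappa-1}\delta^2)$.
\end{lem}

\begin{proof}
Join $z$ to each vertex $w$ by a monotone lattice path which stays within distance $O(1)$ of the segment $[z,w]$. Sum the edge estimates along the path and average over $w$. The result is unbiased for $\bar\phi-\phi(z)$, where $\bar\phi$ is the mean of $\phi$. An edge at distance $r$ from $z$ is used only if $w$ lies in a cone with apex $z$ and angle $O(1/(1+r))$. Its coefficient is therefore $O((1+r)^{1-d})$. There are $O((1+r)^{d-1})$ edges at a distance between $r$ and $r+1$, so the variance is
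\[
\lesssim\delta^2\sum_{0\le r\le dL}(1+r)^{1-d}\lesssim(\log L)^{\kappa-1}\delta^2 .
\]
It remains to subtract the estimates for $z$ and $z'$.
\end{proof}

We now come to the choice of instrumental parameters. Let $R\in\{1,2\}$, $1\le s\le n$, $\beta=n/s$ and $Q=[-R-1/\beta,R+1/\beta]^d$. Let $F$ be a convex function on $\R^d$ with all subgradients in $[-n,n]^d$. For $z\in\R^d$ denote by $\psi(z)$ and $\Sigma(z)$ the mean and the covariance matrix of the density
\[
q_z(\theta)\propto\exp\Big(-\frac{F(\theta)}s-\frac\beta2|\theta-z|^2\Big),\qquad\theta\in Q .
\]

\begin{lem}\label{geom}
The following statements hold.
\begin{enumerate}
\item The ellipsoid $E(z)=\{\psi(z)+\Sigma(z)^{1/2}u:|u|\le1/9\}$ lies in $Q$ and has radius at most $1/9$. On it, $F$ differs from an affine function by $O(s)$.
\item For all $z,z'$,
\[
\big|\Sigma(z)^{-1/2}(\psi(z')-\psi(z))\big|^2\le e^{\beta|z'-z|^2}-1 .
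\]
\item Each $\theta\in[-R,R]^d$ equals $\psi(z)$ for exactly one $z=z(\theta)$. This point lies in $[-5,5]^d$, and
\[
\int_{[-R,R]^d}\frac{d\theta}{\det\Sigma(z(\theta))}\le(10\beta)^d .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We use two known facts. First, a density proportional to $e^{-\beta|\theta|^2/2}$ times a log-concave function has covariance at most $I/\beta$ \cite{BrL}. Thus $\Sigma(z)\preceq I/\beta$. Second, a log-concave density on $\R^d$ with mean zero and identity covariance is positive on the ball of radius $1/9$, and its logarithm varies there by at most a constant depending on $d$ \cite[Theorem 5.14]{LV}.

By the second fact, $E(z)\subset Q$ and $\log q_z$ varies by $O(1)$ on $E(z)$. By the first, $\beta|\theta-\psi(z)|^2\le1/81$ on $E(z)$. Since $|\theta-z|^2-|\theta-\psi(z)|^2$ is affine in $\theta$ and $\beta\ge1$, statement 1 follows.

The densities $q_z$ form an exponential family with natural parameter $\beta z$. Its cumulant function
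\[
\Phi(z)=\log\int_Q\exp\big(\beta z\tr\theta-F(\theta)/s-\beta|\theta|^2/2\big)\,d\theta
\]
has Hessian $\beta^2\Sigma(z)\preceq\beta I$. Hence
\[
\int q_{z'}^2/q_z=\exp\big(\Phi(2z'-z)-2\Phi(z')+\Phi(z)\big)\le e^{\beta|z'-z|^2}.
\]
For a unit vector $v$, the function $v\tr\Sigma(z)^{-1/2}(\theta-\psi(z))$ has mean $0$ and variance $1$ under $q_z$. By the Cauchy--Schwarz inequality, its squared mean under $q_{z'}$ is at most $\int q_{z'}^2/q_z-1$. This proves statement 2.

As in any full-dimensional exponential family with compact support, the mean map $z\mapsto\psi(z)$ is a diffeomorphism of $\R^d$ onto the interior of $Q$. Its derivative is $\beta\Sigma(z)$. Suppose $z_i>5$. Then almost everywhere on $Q$,
\[
\partial_i\log q_z\ge-\beta+\beta(z_i-R-1)>\beta .
\]
Given the other coordinates, $R+1/\beta-\theta_i$ is therefore stochastically smaller than an exponential variable with mean less than $1/\beta$. Hence $\psi_i(z)>R$. The case $z_i<-5$ is symmetric, so $z(\theta)\in[-5,5]^d$. The integral bound follows from the substitution $d\theta=\beta^d\det\Sigma(z)\,dz$.
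\end{proof}

\begin{lem}\label{net}
Let $1\le s\le n$ and let $\tilde\La$ be a known function with $\sup_\Theta|\tilde\La-\La|\le ds$. Without any draws one can construct cells $K_z\subset[-2,2]^d$, indexed by a lattice box of side $\asymp(n/s)^{1/2}$, with the following properties. They cover $\Theta$, their heights are $O(s)$, and each of them contains the centres of its lattice neighbours.
\end{lem}

\begin{proof}
Put
\[
F(\theta)=\sup_{t\in[-n,n]^d}\Big\{t\tr\theta+\inf_{\psi\in\Theta}\big(\tilde\La(\psi)-t\tr\psi\big)\Big\}.
\]
This function is convex and has subgradients in $[-n,n]^d$. The operation $\tilde\La\mapsto F$ does not increase supremum distances, and it reproduces $\La$ on $\Theta$. Thus $|F-\La|\le ds$ on $\Theta$. Apply Lemma \ref{geom} with $R=1$. Both $F$ and $\La$ are $n$-Lipschitz in each coordinate, so $|F-\La|\le3ds$ on $Q$.

Let $\gamma=1/(27\sqrt d)$ and choose $\gamma'\in(0,1)$ with $e^{d\gamma'^2}-1\le\gamma^2$. For $z\in\gamma'\beta^{-1/2}\mathbb Z^d\cap[-6,6]^d$ define
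\[
K_z=\psi(z)+\gamma\,\Sigma(z)^{1/2}[-1,1]^d .
\]
Then $3K_z\subset E(z)$, so the height is $O(s)$. By statement 2 of Lemma \ref{geom}, $\psi(z')\in K_z$ whenever $|z'-z|_\infty\le\gamma'\beta^{-1/2}$. This applies to the lattice neighbours of $z$. Together with statement 3, it also shows that the cells cover $\Theta$.
\end{proof}

For the lower bounds we use an elementary inequality. If $P'$ has density proportional to $e^{\tau U}$ with respect to $P$, where $0\le U\le1$ and $0\le\tau\le1$, then
\begin{equation}\label{kl}
\KL(P\|P')=\log\Ex_Pe^{\tau(U-\Ex_PU)}\le\tau^2\Var_PU .
\end{equation}
Our reference model consists of independent signs. Namely, $y\in\{-1,1\}^{d\times n}$, $f_0$ is the uniform probability and $T_i(y)=\sum_ky_{ik}$. We mark its quantities by the superscript $0$, so that $\La^0(\theta)=n\sum_i\log\cosh\theta_i$. The next lemma is stated for a finite set of targets, because it is needed in this form in Section 3.

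\begin{lem}\label{lower}
There are constants $L_0$ and $c>0$ such that for each integer $L$ with $L_0\le L\le c\sqrt n$ there is a set of $L^d$ points in $\Theta$ with the following property. Suppose that a procedure with at most $m$ draws estimates $\La$ at all these points within $\eps$, with probability at least $3/4$ in every model \eqref{model}. Then
\[
m\gtrsim nL^{d-2}(\log L)^\kappa\eps^{-2}.
\]
\end{lem}

\begin{proof}
In the reference model, $Z=T/\sqrt n$ has mean $(\sqrt n\tanh\theta_i)_{i\le d}$. By Chebyshev's inequality it lies within distance $r=10\sqrt d$ of its mean with probability at least $0.99$. Divide $D=[\sqrt n/4,3\sqrt n/4]^d$ into $L^d$ small cubes of side $\Delta=\sqrt n/(2L)$, and choose $c$ so that $\Delta\ge8r$. For the centre $w$ of a small cube, let $\theta_w\in\Theta$ be the parameter at which $Z$ has mean $w$. These are our points.

We define cubes $D_1,\dots,D_M\subset D$ with disjoint interiors, sets $W_j\subset D_j$ of centres, and bumps $u_w(z)=\varphi(|z-w|)$ for $w\in W_j$.
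\begin{itemize}
\item If $d\ge3$, the $D_j$ are the small cubes and $W_j$ consists of the centre of $D_j$. The function $\varphi$ equals $1$ on $[0,\Delta/8]$, vanishes beyond $\Delta/4$ and is linear in between. Put $V=\Delta^{-2}$.
\item If $d=2$, let $q=\lfloor\sqrt L\rfloor$. Each $D_j$ is a block of $5q\times5q$ small squares, and $M=\lfloor L/(5q)\rfloor^2$. The set $W_j$ consists of the centres of the middle $q\times q$ squares. The function $\varphi(t)$ equals $1$ on $[0,\Delta]$, equals $\log(q\Delta/t)/\log q$ on $[\Delta,q\Delta]$, and vanishes beyond. Put $V=(\Delta^2q^2\log q)^{-1}$.
\end{itemize}
In both cases $u_w=1$ on the ball of radius $r$ about $w$. The support of $u_w$ lies in $D_j$, at distance more than $1$ from its boundary. Moreover $M(\log M)/V\asymp nL^{d-2}(\log L)^\kappa$. For $|z-z'|\le1$ we have
\[
\sum_j\frac1{|W_j|}\sum_{w\in W_j}\big(u_w(z)-u_w(z')\big)^2\lesssim V|z-z'|^2 .
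\]
Indeed, at most one $j$ contributes, which settles the case $d\ge3$. For $d=2$, the Lipschitz constant of $u_w$ near $z$ is $O(1/((\Delta+|z-w|)\log q))$, and $\sum_{w\in W_j}(\Delta+|z-w|)^{-2}\lesssim\Delta^{-2}\log q$. Resampling one of the $dn$ signs moves $Z$ by at most $2/\sqrt n$. The Efron--Stein inequality thus gives
\begin{equation}\label{ES}
\sum_j\frac1{|W_j|}\sum_{w\in W_j}\Var^0_\psi u_w(Z)\lesssim V\qquad\text{for every }\psi\in\R^d .
\end{equation}

Let $\omega_1,\dots,\omega_M$ be independent. With probability $1/2$ let $\omega_j=\emptyset$, and otherwise let $\omega_j$ be uniform on $W_j$. Put
\[
S(\omega)=\{j:\omega_j\ne\emptyset\},\qquad U=\sum_{j\in S(\omega)}u_{\omega_j}(Z),\qquad\tau=4\eps .
\]
The model $\omega$ is obtained by multiplying the reference $f_0$ by $e^{\tau U}$. Then $0\le U\le1$ and
\[
\La^\omega(\theta)-\La^0(\theta)=\log\Ex^0_\theta e^{\tau U}-\log\Ex^0_0e^{\tau U},
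\qquad \tau\Ex^0_\theta U\le\log\Ex^0_\theta e^{\tau U}\le2\tau\Ex^0_\theta U .
\]
Note that $\Ex^0_0U\le0.01$. If $\omega_j=w$, the difference at $\theta_w$ is at least $0.97\tau$. If $\omega_j=\emptyset$, it is at most $0.02\tau$ at every $\theta_w$ with $w\in W_j$. Consequently
\[
\hat S=\Big\{j:\max_{w\in W_j}(\hat\La-\La^0)(\theta_w)>2\eps\Big\}
\]
satisfies $\PP_\omega(\hat S=S(\omega))\ge3/4$, where $\PP_\omega$ is the law of the whole run in the model $\omega$.

For $j\notin S(\omega)$ and $w\in W_j$, let $\omega^{jw}$ be $\omega$ with $\omega_j$ replaced by $w$. At any $\psi$, the law of a draw in the model $\omega$ has density at most $e$ with respect to the reference law. So \eqref{kl}, \eqref{ES} and the chain rule give
\[
\sum_{j\notin S(\omega)}\frac1{|W_j|}\sum_{w\in W_j}\KL(\PP_\omega\|\PP_{\omega^{jw}})\lesssim mV\eps^2 .
\]
For any event $A$ we have $\KL(\PP\|\QQ)\ge\PP(A)\log(1/\QQ(A))-\log2$. We apply this to $A=\{\hat S=S(\omega)\}$ and use Jensen's inequality. Whenever $|S(\omega)|\le M/2$, we obtain
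\begin{equation}\label{flip}
\sum_{j\notin S(\omega)}\frac1{|W_j|}\sum_{w\in W_j}\PP_{\omega^{jw}}\big(\hat S=S(\omega)\big)\gtrsim M\exp\big(-O(mV\eps^2/M)\big).
\end{equation}
Such $\omega$ have prior probability at least $1/2$. The prior weight of $\omega^{jw}$ is that of $\omega$ divided by $|W_j|$. Hence the prior mean of the left side of \eqref{flip}, over all $\omega$, equals the prior mean of
\[
\sum_{j\in S(\omega)}\PP_\omega\big(\hat S=S(\omega)\setminus\{j\}\big).
\]
This is at most $1$, because the events are disjoint. For $L_0$ large enough it follows that $m\gtrsim M(\log M)/(V\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound is Lemma \ref{lower} with $L=\lfloor c\sqrt n\rfloor$.

For the upper bound we maintain an estimate with uniform error at most $ds$. We start with the zero function and $s=n$. A stage has target error $a=s/2$ if $s\ge2$, and $a=\eps$ if $1\le s<2$. In the first case we then halve $s$ and continue. In the second case we stop.

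In a stage, construct the cells $K_z$ of Lemma \ref{net}, with centres $\psi(z)$, and fix $z_0$ with $0\in K_{z_0}$. By \eqref{lip}, neighbouring centres have $J\lesssim s$. Apply Lemma \ref{path} to each pair of neighbours, with $\delta^2$ a small constant multiple of $a^2/(\log n)^{\kappa-1}$. This takes $O((\log n)^{\kappa-1}/\min(a,1)^2)$ draws per edge. By Lemma \ref{glue} and a median of $O(\log n)$ copies, we get every $\La(\psi(z))-\La(\psi(z_0))$ within $a/3$, with high probability. In the same stage apply Lemma \ref{cell} to each cell with target error $a/3$. For $\theta\in K_z$ we have
\[
\La(\theta)=\big[\La(\theta)-\La(\psi(z))\big]+\big[\La(\psi(z))-\La(\psi(z_0))\big]-\big[\La(0)-\La(\psi(z_0))\big],
\]
so the resulting estimate has error at most $a$ on $\Theta$. The stage uses
\begin{equation}\label{stage}
O\big((n/s)^{d/2}(\log n)^\kappa/\min(a,1)^2\big)
\end{equation}
draws, and this count holds whether or not the earlier stages succeeded. The costs of the halving stages form a geometric series, and the last stage has the stated cost. There are $O(\log n)$ stages, so all of them succeed with probability at least $1-1/n$.
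\end{proof}

Part of the lower bound survives if the simulator is more powerful. Suppose that a procedure may draw $T(Y)$ from any density proportional to $f_0(y)g(T(y))$, with $g$ of its choice, as in umbrella sampling. Use the first kind of bumps in Lemma \ref{lower}, with $L\asymp\sqrt n$ and any $d\ge2$. Their supports are disjoint, so the sum in \eqref{ES} is at most $1$ under every distribution. The rest of the proof is unchanged and gives $m\gtrsim n^{d/2}(\log n)/\eps^2$.

We turn to Theorem \ref{pilot}. A random pilot can only examine cells of volume at least about $1/m_1$, and by Lemma \ref{cell} a cell of height $h$ then costs about $h^d$ draws. The following lemma shows that there is always a cheap cover by such cells.

\begin{lem}\label{cover}
Let $v>0$ be smaller than a constant depending on $d$. There are finitely many cells $K_i$, with centres in $\Theta$, which cover $\Theta$ and satisfy $\vol K_i\ge v$ and $15K_i\subset[-2,2]^d$. On $15K_i$ the function $\La$ is within $h_i\ge1$ of an affine function, and
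\[
\sum_ih_i^d\lesssim v^{-1}+vn^d\log n .
\]
\end{lem}

\begin{proof}
Consider the symmetric convex bodies
\[
M_s(\theta)=\big\{u\in[-\tfrac12,\tfrac12]^d:\ \La(\theta+u)+\La(\theta-u)-2\La(\theta)\le s\big\}.
\]
The second difference is convex in $u$ and vanishes at $u=0$, so $M_{as}(\theta)\subset aM_s(\theta)$ for $a\ge1$. On $\theta+M_s(\theta)$, the function $\La$ exceeds its tangent at $\theta$ by an amount in $[0,s]$.

If $\theta'\in\theta+\frac12M_s(\theta)$, it follows that the second difference at $\theta'$ is at most $2s$ on $\frac12M_s(\theta)$. Hence $\frac14M_s(\theta)\subset M_s(\theta')$. If in fact $\theta'\in\theta+\frac18M_s(\theta)$, then $\theta\in\theta'+\frac12M_s(\theta')$, and we may exchange the two points. Thus
\begin{equation}\label{mac}
\tfrac14M_s(\theta)\subset M_s(\theta')\subset4M_s(\theta)\qquad\text{for }\theta'\in\theta+\tfrac18M_s(\theta).
\end{equation}
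Apply Lemma \ref{geom} with $F=\La$ and $R=2$. By statement 1, $\vol M_s(\theta)\gtrsim(\det\Sigma(z(\theta)))^{1/2}$. By statement 3,
\begin{equation}\label{int}
\int_{[-2,2]^d}\frac{d\theta}{(\vol M_s(\theta))^2}\lesssim(n/s)^d,\qquad1\le s\le n .
\end{equation}

Put $v'=(15d)^dv$. The \emph{level} of $\theta\in\Theta$ is the least $s\in\{1,2,4,\dots\}$ with $\vol M_s(\theta)\ge v'$. For $s\ge n/2$ the body $M_s(\theta)$ contains $[-1/(4d),1/(4d)]^d$, so all levels are at most $n$ when $v$ is small.

Fix $s$ and let $\gamma=1/(255d)$. Choose a maximal family of points $\theta_i$ of level $s$ for which the sets $\theta_i+\gamma M_s(\theta_i)$ are disjoint. These sets lie in $[-2,2]^d$ and have volume $\gtrsim v$, so there are $O(1/v)$ of them. If $s>1$ there is another bound. Minimality of the level gives $\vol M_s(\theta_i)\le2^dv'$. By \eqref{mac}, each of the disjoint sets then contributes $\gtrsim1/v$ to the integral in \eqref{int}. So there are $O(v(n/s)^d)$ of them.

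Let $\theta$ be any point of level $s$. By maximality, $\theta+\gamma M_s(\theta)$ meets some $\theta_i+\gamma M_s(\theta_i)$. Using \eqref{mac} twice we get $M_s(\theta)\subset16M_s(\theta_i)$, and so $\theta\in\theta_i+17\gamma M_s(\theta_i)$. By John's theorem there is a parallelepiped $P_i$, centred at $0$, with $P_i\subset M_s(\theta_i)\subset dP_i$. The cells $K_i=\theta_i+\frac1{15}P_i$ therefore cover all points of level $s$. They have the required properties with $h_i=s$. Summing over the $O(\log n)$ levels completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pilot}]
We start with statement 2. If $m_1\lesssim\log n$, we ignore the pilot and apply Lemma \ref{cell} to the cell $\Theta$, whose height is $O(n)$. This takes $O(n^d\eps^{-2}\log n)$ draws, which is within the bound. Otherwise let $\lambda$ be a large constant multiple of $\log n$ and put $v=\lambda/m_1$. We may assume that $v$ is smaller than any given constant. Define $\delta$ by $(2\delta)^d=v$, and let
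\[
G=\delta\mathbb Z^d\cap[-3/2,3/2]^d,\qquad Q_g=g+[-\delta,\delta]^d\quad(g\in G).
\]

Denote the pilot points by $\psi_k$ and the draws by $T_k$. With high probability the following three events hold.
\begin{itemize}
\item[(a)] $\La(\theta)\ge\La(\psi_k)+T_k\tr(\theta-\psi_k)-\lambda$ for all $k$ and all $\theta\in[-2,2]^d$.
\item[(b)] Every cell in $[-2,2]^d$ of volume at least $v$ contains a pilot point.
\item[(c)] Every $Q_g$ contains $O(\log n)$ pilot points.
\end{itemize}
For (a), note that $\exp(T_k\tr(\theta-\psi_k)-\La(\theta)+\La(\psi_k))$ has mean $1$. We apply Markov's inequality on a grid of mesh $1/n$, and use that the exponent is $2n$-Lipschitz in each coordinate of $\theta$. For (b), we use the net theorem \cite{HW}: for a class of bounded VC dimension, $O(t^{-1}\log(1/(t\alpha)))$ independent points meet every member of measure at least $t$, with probability $1-\alpha$. Parallelepipeds form such a class. Event (c) follows from Chernoff's bound. From now on we work on these events.

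Call a cell $K$ \emph{admissible} if $\vol K\ge v$ and $15K\subset[-2,2]^d$. For such a cell compute
\[
\hat h(K)=\lambda+\max\big\{(T_k-T_l)\tr(\psi_k-\psi_l):\ \psi_k,\psi_l\in5K\big\}.
\]
Clearly $\lambda\le\hat h(K)\lesssim n$. We claim that $K$ has height at most $\hat h(K)$. The $2^d$ translates of $K$ placed in the corners of $5K$ contain pilot points by (b). The convex hull of these points contains $3K$. Fix $\psi_l\in5K$ and put $A(\theta)=\La(\psi_l)+T_l\tr(\theta-\psi_l)$. By (a), $\La-A\ge-\lambda$ on $3K$. By (a) with index $k$ and $\theta=\psi_l$, we have $(\La-A)(\psi_k)\le\hat h(K)$ for all $\psi_k\in5K$. The claim follows by convexity.

Conversely, suppose that $|\La-A|\le h$ on $15K$ for some affine $A$. For $\psi_k,\psi_l\in5K$ the point $\theta=2\psi_k-\psi_l$ lies in $15K$, and (a) gives $(T_k-\nabla A)\tr(\psi_k-\psi_l)\le2h+\lambda$. Adding the same inequality with $k$ and $l$ exchanged, we get
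\begin{equation}\label{cert}
\hat h(K)\le4h+3\lambda .
\end{equation}
By Lemma \ref{cover}, \eqref{cert} and $m_1\le n^{d/2}$, there is a cover of $\Theta$ by admissible cells $K_i$, centred in $\Theta$, with
\begin{equation}\label{cost1}
\sum_i\hat h(K_i)^d\lesssim\lambda^d(v^{-1}+vn^d\log n)\lesssim n^d(\log n)^{d+2}/m_1 .
\end{equation}
The left side depends only on the pilot, so the procedure can select such a cover.

To connect the cells we use the cubes $Q_g$, which are admissible. On $15Q_g$, the excess of $\La$ over its tangent at $g$ is largest at a corner. It is therefore at most $\sum_uJ(g,g+u)$, where $u$ runs over $\{-15\delta,15\delta\}^d$. For fixed $u$, the set $G$ splits into $O(\delta^{1-d})$ arithmetic progressions with step $u$. Along each of them the sum of $J(g,g+u)$ telescopes and is at most $2n|u|_1\lesssim n\delta$. Hence, by \eqref{cert} and $n\delta^2\gtrsim1$,
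\begin{equation}\label{cost2}
\sum_{g\in G}\hat h(Q_g)\lesssim n\delta^{2-d}+\lambda\delta^{-d}\lesssim n^d\delta^d+m_1\lesssim n^d(\log n)/m_1 .
\end{equation}
Off the events (a)--(c), if the construction is impossible or exceeds the budget, the procedure simply stops.

The second stage has three parts, each with target error $\eps/4$.
\begin{enumerate}
\item Apply Lemma \ref{cell} to each $K_i$ with $h=\hat h(K_i)$.
\item Apply Lemma \ref{path} to each edge of $G$. An edge at $g$ lies in $Q_g$, so it has $J\le8d\hat h(Q_g)$. Lemma \ref{glue} and medians give $\La(g)=\La(g)-\La(0)$ for all $g\in G$.
\item For each $g$ and each pilot point $\psi_k\in Q_g$, estimate $\La(\psi_k)-\La(g)$ by Lemma \ref{path} and medians.
\end{enumerate}
By \eqref{cost1}, the first part takes $O(n^d(\log n)^{d+3}/(m_1\eps^2))$ draws. By (c), the other two take $O((\log n)^2\eps^{-2}\sum_g\hat h(Q_g))$ draws, which is fewer by \eqref{cost2}. Each $K_i$ lies in $[-16/15,16/15]^d$ and contains a pilot point $\psi_k$, which lies in some $Q_g$. For $\theta\in K_i$ we pass from $\theta$ to the centre of $K_i$, then to $\psi_k$, to $g$ and to $0$. The four errors add up to at most $\eps$, with high probability. This proves statement 2.

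We now prove statement 1. Let $c_0>0$ be a small constant, fixed below. If $m_1\ge c_0n^{d/2}$, the claim follows for large $n$ from Theorem \ref{main} applied to $m_1+m_2$. So assume $m_1<c_0n^{d/2}$, and put $b=c_0n(m_1+1)^{-1/d}$ and $\tau=5\eps$.

Let $\xi$ be uniform on $[1/2,1]^d$, and let $A_\xi$ be the tangent of $\La^0$ at $\xi$. We hide a copy of the toy example in the reference model by setting
\[
C_{\xi,\pm}(\theta)=e^{\La^0(\theta)}+e^{A_\xi(\theta)}\Big[\prod_{i=1}^d\cosh\big(b(\theta_i-\xi_i)\big)+1\pm\tau\Big].
\]
This adds to the reference law of $T$ a central atom at $\nabla\La^0(\xi)$ and $2^d$ atoms at $\nabla\La^0(\xi)+(\pm b,\dots,\pm b)$. All of them lie in $[-n,n]^d$ if $c_0\le1/5$. For almost every $\xi$ they are outside the reference support.

The second derivative of $\log\cosh$ is bounded below on $[-2,2]$. Together with convexity, this gives an absolute constant $c_1>0$ such that
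\begin{equation}\label{breg}
\La^0(\psi)-A_\xi(\psi)\ge c_1n\min(r^2,r),\qquad r=|\psi-\xi|_\infty,\quad\psi\in\R^d .
\end{equation}
Since $C_{\xi,\pm}(\xi)=(3\pm\tau)e^{\La^0(\xi)}$ and $C_{\xi,-}(0)\ge1$, we obtain for large $n$
\[
\La_{\xi,+}(\xi)-\La_{\xi,-}(\xi)\ge\log\frac{3+\tau}{3-\tau}-2\tau e^{-c_1n/4}>2\eps .
\]
Hence the laws $\PP_{\xi,\pm}$ of the run of an $\eps$-accurate procedure satisfy $\TV(\PP_{\xi,+},\PP_{\xi,-})\ge1/2$ for every $\xi$.

Unless a draw hits one of the new atoms, it has the reference law. By \eqref{breg}, a draw at $\psi$ hits them with probability at most
\[
\rho(\psi,\xi)=\min\big\{1,\,3\exp\big(dbr-c_1n\min(r^2,r)\big)\big\}.
\]
Let $c_0\le c_1/(2d)$. For $r\ge2db/(c_1n)$ the exponent is at most $-c_1n\min(r^2,r)/2$. Therefore, uniformly in $\psi$,
\[
\Ex_\xi\,\rho(\psi,\xi)\lesssim(b/n)^d+n^{-d/2}.
\]
Let $\QQ_{\xi,\pm}$ be the law of a modified run, in which the pilot draws come from the reference model and the final stage comes from the model $(\xi,\pm)$. Under $\QQ_{\xi,\pm}$, the joint law of all the chosen parameters depends neither on $\xi$ nor on the sign. Coupling the two runs until the first hit gives
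\[
\Ex_\xi\TV(\PP_{\xi,\pm},\QQ_{\xi,\pm})\lesssim m_1\big((b/n)^d+n^{-d/2}\big)\le2c_0 .
\]
We choose $c_0$ so that the left side is at most $1/20$. Then $\Ex_\xi\TV(\QQ_{\xi,+},\QQ_{\xi,-})\ge2/5$.

The models $(\xi,+)$ and $(\xi,-)$ differ only in the weight of the central atom, by a factor of at most $e^{3\tau}$. In the model $(\xi,-)$, this atom has probability at most $1/\prod_i\cosh(b(\psi_i-\xi_i))$ at $\psi$. The mean of this bound over $\xi$ is $O(b^{-d})$. By \eqref{kl},
\[
\Ex_\xi\KL(\QQ_{\xi,-}\|\QQ_{\xi,+})\lesssim m_2\eps^2b^{-d}.
\]
Pinsker's and Jensen's inequalities now give $m_2\gtrsim b^d/\eps^2$, as required.
\end{proof}

\section{Model with covariates}

Let the covariate $x$ and a parameter $\vartheta$ act through the natural parameter:
\begin{equation}\label{covmodel}
p(y|x,\vartheta)=\frac{f_0(y)\exp\big(\eta(x,\vartheta)\tr T(y)\big)}{C(\eta(x,\vartheta))}.
\end{equation}
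The link $\eta$ is known, and the dimensions of $x$ and $\vartheta$ are arbitrary. Procedures may draw at any natural parameter, as before. For independent observations $(Y_1,X_1),\dots,(Y_k,X_k)$ the log-likelihood is, up to a term free of $\vartheta$,
\[
\ell_k(\vartheta)=\sum_{i=1}^k\big[\eta(X_i,\vartheta)\tr T(Y_i)-\La(\eta(X_i,\vartheta))\big].
\]
We write $\hat\ell_k$ for the same expression with $\hat\La$ in place of $\La$.

\begin{thm}\label{cov}
Consider the models \eqref{covmodel} with $T(y)\in[-n,n]^d$ and with $\eta$ taking values in $\Theta$. Let $N$ be larger than a constant depending on $d$. Put $\bar N=\min(N,n^{d/2})$ and
\[
m_N=n\,\bar N^{1-2/d}(\log\bar N)^\kappa\,\eps^{-2}.
\]
\begin{enumerate}
\item For any $N$ given pairs $(x_i,\vartheta_i)$ there is a procedure with $O(m_N)$ draws which, in every model, estimates all the values $\La(\eta(x_i,\vartheta_i))$ within $\eps$ with probability at least $3/4$.
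\item If $\eta$ maps onto $\Theta$, there are $N$ pairs for which every such procedure needs $\gtrsim m_N$ draws.
\item Run the procedure of Theorem \ref{main} once, before seeing any data. With probability at least $1-1/n$, simultaneously for all $k$ and all data sets,
\[
\sup_\vartheta|\hat\ell_k(\vartheta)-\ell_k(\vartheta)|\le k\eps .
\]
On this event every maximizer $\hat\vartheta$ of $\hat\ell_k$ satisfies $\ell_k(\hat\vartheta)\ge\sup\ell_k-2k\eps$. For every proper prior, the approximate and exact posterior densities are within a factor $e^{2k\eps}$ of each other.
\end{enumerate}
\end{thm}

Treating each pair by its own run of Lemma \ref{path} would take $Nn/\eps^2$ draws, up to a logarithm. For $N\le n^{d/2}$, sharing thus saves a factor of about $N^{2/d}$, and in the worst case it cannot save more. Beyond $N=n^{d/2}$ the order of the cost no longer grows.

\begin{proof}
If $N\ge n^{d/2}$, statement 1 follows from Theorem \ref{main}. Otherwise put $s_*=nN^{-2/d}\ge1$. Run the halving stages from the proof of Theorem \ref{main} until $s_*\le s<2s_*$. By \eqref{stage} they take $O(N(\log n)^\kappa)$ draws. Since $\log n=\log s_*+(2/d)\log N$, we have $(\log n)^\kappa\lesssim s_*(\log N)^\kappa$. So this cost is $O(m_N)$.

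With high probability, Lemma \ref{net} now gives $O(N)$ cells of height $O(s_*)$, indexed by a box of side $\asymp N^{1/d}$. Apply Lemma \ref{path} to each pair of neighbouring centres. Apply it also to the segments which join the $N$ targets, and the origin, to the centres of cells containing them. There are $O(N)$ segments, and all have $J\lesssim s_*$ by \eqref{lip}. On each of them we use a large constant multiple of $s_*(\log N)^{\kappa-1}\eps^{-2}$ draws. By Lemma \ref{glue}, every target then has an unbiased estimate with variance at most $\eps^2/4$. A median of $O(\log N)$ copies makes all $N$ errors at most $\eps$ with probability at least $7/8$. The number of draws is $O(Ns_*(\log N)^\kappa\eps^{-2})=O(m_N)$.

For statement 2, apply Lemma \ref{lower} with $L=\lfloor\min(N^{1/d},c\sqrt n)\rfloor\asymp\bar N^{1/d}$. Choose pairs which $\eta$ maps to the $L^d\le N$ points of that lemma, with repetitions if necessary.

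In statement 3, each of the $k$ terms of $\hat\ell_k-\ell_k$ is at most $\sup_\Theta|\hat\La-\La|\le\eps$ in absolute value. The claim about maximizers follows by using this bound twice. The two likelihoods are within a factor $e^{k\eps}$ of each other, and so are their integrals with respect to the prior. This gives the claim about posteriors.
\end{proof}

We close with the autologistic model. Let $y\in\{-1,1\}^{\mathcal V}$ be a field on a graph with vertex set $\mathcal V$ and edge set $\mathcal E$, and let
\[
T(y)=\Big(\sum_{v\in\mathcal V}y_v,\ \sum_{uv\in\mathcal E}y_uy_v\Big),\qquad n=\max(|\mathcal V|,|\mathcal E|).
\]
Suppose that the external field and the interaction are any known functions, with values in $[-1,1]$, of $\vartheta$ and of covariates attached to the whole field. Then \eqref{covmodel} holds with $d=2$. Thus $O(n(\log n)^2/\eps^2)$ simulated fields give $\La$ within $\eps$ for all covariates and all $\vartheta$ at once. This holds on every graph, and also across phase transitions. If there are site covariates $x_{vj}\in[-1,1]$ which are common to all observed fields, one adds the coordinates $\sum_vx_{vj}y_v$ to $T$. The upper bounds of Theorems \ref{main}--\ref{cov} then apply with the larger $d$.

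\begin{thebibliography}{99}

\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, On the combinatorial complexity of approximating polytopes, \emph{Discrete Comput. Geom.} 58 (2017), 849--870.

\bibitem{BL} I. B\'ar\'any and D. G. Larman, Convex bodies, economic cap coverings, random polytopes, \emph{Mathematika} 35 (1988), 274--291.

\bibitem{BH} P. Barooah and J. P. Hespanha, Estimation on graphs from relative measurements, \emph{IEEE Control Systems Magazine} 27 (2007), no. 4, 57--74.

\bibitem{Besag} J. Besag, Spatial interaction and the statistical analysis of lattice systems, \emph{J. Roy. Statist. Soc. B} 36 (1974), 192--236.

\bibitem{BS} A. Block and A. Shetty, Partition function estimation under bounded $f$-divergence, arXiv:2602.23535.

\bibitem{BFM} A. Boland, N. Friel and F. Maire, Efficient MCMC for Gibbs random fields using pre-computation, \emph{Electron. J. Stat.} 12 (2018), 4138--4179.

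\bibitem{BrL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem{BE} S. Bubeck and R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, \emph{Math. Oper. Res.} 44 (2019), 264--276.

\bibitem{BD} E. Buta and H. Doss, Computational approaches for empirical Bayes methods and Bayesian sensitivity analysis, \emph{Ann. Statist.} 39 (2011), 2658--2685.

\bibitem{CDMR} O. Capp\'e, R. Douc, E. Moulines and C. Robert, On the convergence of the Monte Carlo maximum likelihood method for latent variable models, \emph{Scand. J. Statist.} 29 (2002), 615--635.

\bibitem{CD} S. Chatterjee and P. Diaconis, The sample size required in importance sampling, \emph{Ann. Appl. Probab.} 28 (2018), 1099--1135.

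\bibitem{Dudley} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, \emph{J. Approx. Theory} 10 (1974), 227--236.

\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg and E. Upfal, Computing with noisy information, \emph{SIAM J. Comput.} 23 (1994), 1001--1018.

\bibitem{GM} A. Gelman and X.-L. Meng, Simulating normalizing constants: from importance sampling to bridge sampling to path sampling, \emph{Statist. Sci.} 13 (1998), 163--185.

\bibitem{Geyer} C. J. Geyer, Estimating normalizing constants and reweighting mixtures, Technical Report 568, School of Statistics, University of Minnesota, 1994.

\bibitem{GT} C. J. Geyer and E. A. Thompson, Constrained Monte Carlo maximum likelihood for dependent data, \emph{J. Roy. Statist. Soc. B} 54 (1992), 657--699.

\bibitem{GLYYZ} H. Guo, H. Liu, X. Yang, Y. Yin and Y. Zhang, Optimal simulated annealing for partition function estimation, arXiv:2609.20337.

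\bibitem{HK} D. G. Harris and V. Kolmogorov, Parameter estimation for Gibbs distributions, arXiv:2007.10824.

\bibitem{HW} D. Haussler and E. Welzl, $\eps$-nets and simplex range queries, \emph{Discrete Comput. Geom.} 2 (1987), 127--151.

\bibitem{Huber} M. Huber, Approximation algorithms for the normalizing constant of Gibbs distributions, \emph{Ann. Appl. Probab.} 25 (2015), 974--985.

\bibitem{Kol} V. Kolmogorov, A faster approximation algorithm for the Gibbs partition function, \emph{Proc. COLT} (2018); arXiv:1608.04223.

\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{MNPR} B. Miasojedow, W. Niemiro, J. Palczewski and W. Rejchel, Asymptotics of Monte Carlo maximum likelihood estimators, arXiv:1412.6371.

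\bibitem{PSW} O. Papaspiliopoulos, T. Stumpf-F\'etizon and J. Weare, Functional estimation of the marginal likelihood, arXiv:2602.07148.

\bibitem{SVV} D. \v{S}tefankovi\v{c}, S. Vempala and E. Vigoda, Adaptive simulated annealing: a near-optimal connection between sampling and counting, \emph{J. ACM} 56 (2009), no. 3, article 18.

\end{thebibliography}

\end{document}
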